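# A Sharp Threshold for the Estimated Sharpe Ratio in Merton's Portfolio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general utility function, an estimated Merton portfolio has two inputs. One is an estimate $\hat\eta$ of the fund $\Sigma^{-1}\beta$. The other is an estimate $\theta>0$ of the squared Sharpe ratio, which enters the nonlinear equation for the risk tolerance. We determine which values of $\theta$ are safe, conditionally on the training data, in a lognormal market and for all $C^1$ Inada utilities whose inverse marginal has power growth. The threshold is $S=2\beta'\hat\eta-\hat\eta'\Sigma\hat\eta$. If $\theta=S$, every investor obtains exactly the optimal value of a market with squared Sharpe ratio $S$. If $\theta\le S$, every investor obtains at least the optimal value for $\theta$, and no larger ratio is guaranteed. If $\theta>S$, however slightly, certainty equivalents arbitrarily close to zero occur among mixtures of power utilities at every fixed horizon. For a fixed mixture with risk aversions on either side of one and zero interest, we find the explicit boundary between long-run values $+\infty$ and $-\infty$. We also extend the oracle property of the constrained $\ell_1$-minimization portfolio to each of these utilities when the Sharpe ratio is bounded away from zero and infinity, and give a correction whose guarantee holds for all of them at once.

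**Key words.** Merton's problem, estimation error, risk tolerance, Black's equation, mixture of power utilities, oracle property

**AMS subject classifications.** 91G10, 91G70, 93E20

## 1. Introduction

In Merton's model [12], all expected utility maximizers hold the same risky fund $\eta=\Sigma^{-1}\beta$, where $\beta$ is the excess return vector and $\Sigma$ is the covariance matrix. Preferences determine only the amount held, which is the investor's risk tolerance. The risk tolerance solves a nonlinear partial differential equation (PDE) that involves the risky assets only through the squared Sharpe ratio $\Theta_p=\beta'\Sigma^{-1}\beta$.

Neither $\eta$ nor $\Theta_p$ is known in practice. Gandy and Veraart [7] and Dubois and Veraart [3] showed that sample estimates can drive the expected logarithmic or power utility to $-\infty$ as the number of assets grows. Pun and Wong [15] proposed estimating $\eta$ by constrained $\ell_1$-minimization, which gives the linear programming optimal (LPO) estimator $\tilde\eta$. For a general utility they solve the PDE with $\hat\beta_n'\tilde\eta$ in place of $\Theta_p$. They tune the estimator by cross-validating $\beta'\tilde\eta-\tilde\eta'\Sigma\tilde\eta/2$, and simulate the result for a mixture of power utilities.

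The oracle theorem in [15], however, covers the logarithmic, power, and exponential utilities. For these three, the risk tolerance does not depend on $\Theta_p$, so the second estimate has no effect. This raises the question of our study: *which number should be put into the risk-tolerance equation, and what happens when it is wrong?*

Several lines of work are related. The PDE is analyzed in [9] through a heat transformation from [14]. Stability of the optimum under changes of the model is proved in [11], and second-order expansions are obtained in [13] when relative risk aversion is bounded above and below. In [5, 6], Merton's feedback rule is evaluated asymptotically under stochastic volatility, for smooth utilities. In [8], a power-utility portfolio is shown to fail in the long run for an investor who is much more risk averse at low wealth. There the preferences are misspecified and the market is known. To our knowledge, an exact criterion for the feedback rule with estimated inputs has not been given.

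We show that the answer is governed by the *score*

$$S=2\beta'\hat\eta-\hat\eta'\Sigma\hat\eta=\Theta_p-(\hat\eta-\eta)'\Sigma(\hat\eta-\eta).\tag{1.1}$$

Let $\theta>0$ be the input of the PDE and let $\vartheta\ge0$. Our main result, Theorem 4.3, states that the estimated portfolio is at least as good as optimal investment at squared Sharpe ratio $\vartheta$, for every utility in the class of section 2.2 and every initial wealth, if and only if

$$\vartheta\le\theta\le S.$$

In particular, it is at least as good as the bank account for all these investors exactly when $\theta\le S$. Even the true value $\Theta_p$ fails this test unless $\hat\eta=\eta$.

The Itô computation behind sufficiency is a classical verification step. It is familiar from saddle points of robust portfolio problems [1, 16] and resembles the tracking-error formula for a misspecified hedge [4]. Our mathematical contributions are the two necessity statements and a moment estimate that justifies the computation with no bound on risk aversion. The estimate uses the fact that one feedback rule generates a family of local martingales, one for each power of the marginal utility. It also yields a second-order expansion of the utility loss for utilities that are only $C^1$.

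On the financial side, we find a degeneracy that power utilities do not reveal. An estimate can give two power investors certainty equivalents tending to infinity, while the investor whose utility is the sum of theirs has expected utility tending to $-\infty$. Theorem 3.3 locates the boundary in closed form. We also show that the LPO input can fall on the unsafe side, and we correct it.

Section 2 describes the optimal and estimated portfolios. Section 3 proves the degeneracy results. Section 4 establishes the threshold and the oracle properties. Section 5 concludes, and Appendix A treats robust portfolios.

## 2. The Merton portfolio problem

### 2.1. Financial market

There are $p$ risky assets with constant excess return vector $\beta$ and constant positive definite covariance matrix $\Sigma=\sigma\sigma'$. We measure wealth in units of the bond that matures at the horizon $T$. This removes the constant interest rate from all formulas, and $x_0$ denotes the initial capital compounded to time $T$. If $u(t)$ is the vector of risky holdings, then

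$$dX_t=u(t)'\beta\,dt+u(t)'\sigma\,dW_t,\qquad X_0=x_0.$$

Throughout, $N$ is a standard normal variable and $\varphi_\tau$ is the centered normal density with variance $\tau$. The constant $C$ may change from line to line.

### 2.2. The optimal portfolios

Let $\mathcal U$ be the class of increasing, strictly concave $C^1$ functions $U$ on $\mathbb D=(0,\infty)$ or $\mathbb D=\mathbb R$ such that $U'$ maps $\mathbb D$ onto $(0,\infty)$ and $I=(U')^{-1}$ satisfies

$$|I(z)|\le C(z^m+z^{-m})\quad\text{for some }C,m>0.\tag{2.1}$$

On $(0,\infty)$, condition (2.1) follows from the usual assumption that the asymptotic elasticity is less than one.

We write the martingale solution [2, 10] in the coordinates of [9, 14]. Put $H_0(y)=I(e^{-y})$ and, for $\tau>0$,

$$H(\tau,y)=\mathbb E H_0(y+\sqrt\tau N),\qquad h(\tau,y)=H_y(\tau,y)=\int\varphi_\tau(z-y)\,dH_0(z).$$

Then $H(\tau,\cdot)$ is a smooth increasing bijection from $\mathbb R$ onto $\mathbb D$. For $x=H(\tau,y)$, define

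$$R(\tau,x)=h(\tau,y),\qquad V(\tau,x)=\mathbb E\,U\big(H_0(y+\tau+\sqrt\tau N)\big).\tag{2.2}$$

As $\tau\downarrow0$, $V(\tau,\cdot)$ converges locally uniformly to $V(0,\cdot):=U$.

The optimal value is $V(\Theta_pT,x_0)$, and the optimal portfolio is $R(\Theta_p(T-t),X_t)\,\eta$. The risk tolerance $R=-V_x/V_{xx}$ solves Black's equation $R_\tau=\frac12R^2R_{xx}$. Its initial value is $-U'/U''$ when $U$ is $C^2$ with $U''<0$.

### 2.3. The estimated portfolios

We condition on the training data, so that the estimates $\hat\eta\ne0$ and $\theta>0$ are constants. Following [15, (4.2)], the investor holds

$$u(t)=R(\tau_t,X_t)\,\hat\eta,\qquad\tau_t=\theta(T-t).$$

Set $a=\beta'\hat\eta$ and $s=\hat\eta'\Sigma\hat\eta>0$, so that $S=2a-s$. For a scalar Brownian motion $B$,

$$dX_t=R(\tau_t,X_t)\,(a\,dt+\sqrt s\,dB_t).\tag{2.3}$$

We regard $(a,s,\theta)\in\mathbb R\times(0,\infty)^2$ as free parameters. We denote by $\mathbb Q$ the equivalent measure under which $B_t+at/\sqrt s$ is a Brownian motion.

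**Lemma 2.1.** *Equation (2.3) has a unique $\mathbb D$-valued strong solution on $[0,T)$, and the solution is pathwise nondecreasing in $a$.*

*Proof.* Let $\ell=\log h$. By Itô's formula, $X_t=H(\tau_t,Y_t)$ solves (2.3) if and only if

$$dY_t=\Big(a+\frac{\theta-s}{2}\,\ell_y(\tau_t,Y_t)\Big)dt+\sqrt s\,dB_t.\tag{2.4}$$

Write $\langle\cdot\rangle$ for the average under the probability measure $\varphi_\tau(z-y)\,dH_0(z)/h(\tau,y)$, and let $\zeta=(z-y)/\sqrt\tau$. For bounded $\tau$,

$$\sqrt\tau\,\ell_y=\langle\zeta\rangle,\qquad\tau\ell_{yy}=\langle\zeta^2\rangle-\langle\zeta\rangle^2-1,\qquad\langle e^{\zeta^2/4}\rangle\le\frac{Ce^{m|y|}}{\sqrt\tau\,h}.\tag{2.5}$$

The equalities follow by differentiation. For the inequality, sum over the intervals $[y+j,y+j+1]$, $j\in\mathbb Z$. By (2.1), each has $dH_0$-mass at most $Ce^{m|y|+m|j|}$.

For $\tau$ in a compact subset of $(0,\infty)$, the mass of $[0,1]$ gives $h\ge C^{-1}e^{-Cy^2}$. Jensen's inequality and (2.5) then give $|\ell_y|\le C(1+|y|)$. Hence (2.4) has a smooth drift of linear growth on each $[0,t]$ with $t<T$, which proves existence and uniqueness. Monotonicity follows by comparing the ordinary differential equations for $Y-\sqrt sB$. ∎

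The out-of-sample value is

$$J=\mathbb E\,U(X_T),\qquad X_T=\lim_{t\uparrow T}X_t,$$

where $U(0):=U(0+)$ if $\mathbb D=(0,\infty)$. Section 4.1 shows that the limit exists and that $J$ is finite.

## 3. Degeneracy under an overstated Sharpe ratio

For a power utility with risk aversion $\gamma$, the certainty equivalent is $U^{-1}(J)=x_0e^{ST/(2\gamma)}$ for every $\theta$. A positive score is thus enough to beat the bank account. This section shows that it is not enough for the mixture

$$U(x)=\frac{x^{1-\gamma_1}}{1-\gamma_1}+\frac{x^{1-\gamma_2}}{1-\gamma_2},\qquad0<\gamma_2<1<\gamma_1.\tag{3.1}$$

Other positive weights reduce to (3.1) by rescaling wealth and utility. Write

$$b_i=1/\gamma_i,\qquad\rho=R(\tau,x)/x,\qquad\xi=\log x+b_1b_2\tau/2.$$

The next lemma says that the investor switches between two power policies near $\xi=0$. A larger $\theta$ lowers the wealth at which the investor becomes cautious.

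**Lemma 3.1.** *For the utility (3.1), the following hold.*

1. *We have $b_1\le\rho\le b_2$. Uniformly in $\tau$, $\rho\to b_1$ as $\xi\to-\infty$ and $\rho\to b_2$ as $\xi\to\infty$.*
2. *If $\gamma_1\ge2$, then*
$$\rho\ge b_2-\frac{\gamma_1b_2^2}{x}\qquad\text{and}\qquad\rho\ge\frac{b_2}2\Big(1-4\gamma_1b_2e^{-(1-b_1/b_2)\xi}\Big).$$

*Proof.* Gaussian convolution preserves linear inequalities. It sends $H_0$, $H_0'$, and $e^{b_iy}$ to $x$, $R$, and $E_i=e^{b_iy+b_i^2\tau/2}$, respectively.

The equation $H_0^{-\gamma_1}+H_0^{-\gamma_2}=e^{-y}$ gives $\max_ie^{b_iy}\le H_0\le2^{b_2}\max_ie^{b_iy}$. Thus $E_1,E_2\le x$, and eliminating $y$ yields

$$E_1/x\le e^{-(1-b_1/b_2)\xi},\qquad E_2/x\le e^{(b_2/b_1-1)\xi}.\tag{3.2}$$

Moreover, $H_0'=H_0/\gamma(H_0)$, where

$$\gamma(x)=\gamma_2+\frac{\gamma_1-\gamma_2}{1+x^{\gamma_1-\gamma_2}}$$

is the relative risk aversion.

1. We have $b_1H_0\le H_0'\le b_2H_0$ and, for each $\varepsilon>0$,
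$$|H_0'-b_1H_0|\le\varepsilon H_0+C_\varepsilon e^{b_2y},\qquad|H_0'-b_2H_0|\le\varepsilon H_0+C_\varepsilon e^{b_1y}.$$
Convolve these inequalities and apply (3.2).

2. Here $\gamma(x)-\gamma_2\le\gamma_1/x$, so $H_0'\ge b_2H_0-\gamma_1b_2^2$. This gives the first bound. It also gives $H_0'\ge b_2H_0/2$ when $H_0\ge2\gamma_1b_2$. When $H_0<2\gamma_1b_2$,
$$H_0=e^{b_1y}\big(1+H_0^{\gamma_1-\gamma_2}\big)^{b_1}\le4\gamma_1b_2e^{b_1y}.$$
Hence $H_0\le2H_0'/b_2+4\gamma_1b_2e^{b_1y}$ everywhere. Convolution and (3.2) give the second bound. ∎

### 3.1. Fixed horizon, varying utility

**Theorem 3.2.** *Fix $T$, $x_0>0$, and $(a,s,\theta)$ with $\theta>S$. Choose $\gamma_1\ge2$ such that $(1-1/\gamma_1)\theta>S$. Then, for the utility (3.1),*

$$J\to-\infty\quad\text{and}\quad U^{-1}(J)\to0\qquad\text{as }\gamma_2\downarrow0.$$

*Proof.* Constants in this proof do not depend on $b_2$, which is taken large.

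We first bound the gain. The drift of $X^{1-\gamma_2}$ is

$$(1-\gamma_2)\Big(a\rho-\frac{s\rho^2}{2b_2}\Big)X^{1-\gamma_2}.$$

If $X\ge b_2^2$, Lemma 3.1 gives $|\rho-b_2|\le\gamma_1$, so the drift is at most $(b_2S^+/2+C)X^{1-\gamma_2}$. If $X<b_2^2$, it is at most $|a|b_2^3$. By Gronwall's inequality,

$$\mathbb EX_T^{1-\gamma_2}\le Cb_2^3\,e^{b_2S^+T/2}.\tag{3.3}$$

To bound the loss, choose $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)(1-b_1)\theta>S^+$. Let $t_*$ be the first time at which $X$ reaches

$$x_*=\exp\{-(1-2\varepsilon)b_1b_2\theta T/2\}<x_0.$$

Before $t_*\wedge\varepsilon T$ we have $\xi\ge\varepsilon b_1b_2\theta T/2$, and hence $\rho\ge b_2/4$ by Lemma 3.1. The process $\sqrt{X_t}\exp(\frac s8\int_0^t\rho^2)$ is a positive $\mathbb Q$-martingale. Therefore

$$\mathbb Q(t_*>\varepsilon T)\le\sqrt{x_0/x_*}\;e^{-s\varepsilon Tb_2^2/128}\to0.$$

Since $X$ is also a positive $\mathbb Q$-martingale, Markov's inequality at time $t_*$ gives

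$$\mathbb Q(X_T\le2x_*)\ge\tfrac12\,\mathbb Q(t_*\le\varepsilon T)\ge\tfrac14.$$

By the Cauchy–Schwarz inequality, $\mathbb P(X_T\le2x_*)\ge e^{-a^2T/s}/16$. Thus

$$\mathbb EX_T^{1-\gamma_1}\ge C^{-1}\exp\{b_2(1-2\varepsilon)(1-b_1)\theta T/2\}.$$

This dominates (3.3), so $J\to-\infty$. Since $U(x)\ge x^{1-\gamma_1}/(1-\gamma_1)$ and $\gamma_1$ is fixed, $U^{-1}(J)\to0$. ∎

### 3.2. Fixed utility, growing horizon

The utilities in Theorem 3.2 become extreme in the limit. For one fixed utility, the degeneracy sets in at an explicit boundary. Holding $x_0$ fixed as $T$ grows corresponds to a zero interest rate.

**Theorem 3.3.** *Fix the utility (3.1), $x_0>0$, and $(a,s,\theta)$. Define $S^*$ by*

$$\frac{\gamma_1-1}{S^*}=\frac{\gamma_1-\gamma_2}{\theta}+\frac{\gamma_2}{s}.\tag{3.4}$$

*As $T\to\infty$, we have $J\to-\infty$ if $S<S^*$, and $J\to+\infty$ if $S>S^*$.*

*Proof.* Since $0<S^*<\theta$ and $J$ is nondecreasing in $a$, we may assume $0<S<\theta$. Put

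$$\nu=b_1b_2\theta/2,\qquad K(\rho,w)=a\rho w+\tfrac12s\rho^2w(w-1).$$

For $c\in(0,\nu]$, let $Z_t=\log X_t+c(T-t)$. Along the wealth path, $\xi\ge Z_t$, with equality if $c=\nu$.

Let $w(\cdot)$ be smooth and constant near each of $\pm\infty$, and let $f(z)=\exp\int_0^zw$. The process $f(Z_t)$ has bounded relative volatility, and its relative drift is

$$K(\rho,w)-cw+\tfrac12s\rho^2w'.\tag{3.5}$$

If (3.5) is everywhere at most $g+\varepsilon$, then $\mathbb Ef(\log X_T)\le f(Z_0)e^{(g+\varepsilon)T}$. If it is everywhere at least $g-\varepsilon$, the corresponding lower bound holds.

We use the following fact. If $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(w_0)=g\ge0$, then $\Lambda(tw_0)\le g$ for $0\le t\le1$ and $\Lambda(tw_0)\ge g$ for $t\ge1$.

In each construction below, $w$ equals a constant on a region with endpoint $L$ or endpoints $\pm L$. Outside that region it moves monotonically to its limiting values. We first choose the constant. We then take $L$ so large that, outside the region, replacing $\rho$ by its limit from Lemma 3.1 changes (3.5) by at most $\varepsilon/2$. Finally, we let $w$ vary so slowly that the last term of (3.5) is at most $\varepsilon/2$ in absolute value. None of these choices depends on $T$.

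*The gain.* Let $w_+=1-\gamma_2$ and $A_+=K(b_2,w_+)=(b_2-1)S/2>0$. Take $c=\min(\nu,b_2S/2)$ and $g=A_+-cw_+\ge0$, and let $w=w_+$ near $+\infty$.

If $w=0$ on $(-\infty,L]$, then (3.5) is at most $g+\varepsilon$ and $f(\log x)\ge C^{-1}x^{w_+}$. Alternatively, let $w=M\ge w_+$ there, where $M$ is so large that $K(\rho,M)-cM\ge g$ for all $\rho\in[b_1,b_2]$. Then (3.5) is at least $g-\varepsilon$ and $f(\log x)\le Cx^{w_+}$. In both cases $f(Z_0)$ is of order $e^{cw_+T}$, so

$$T^{-1}\log\mathbb EX_T^{1-\gamma_2}\to A_+.\tag{3.6}$$

*The loss.* Now take $c=\nu$, $w_-=1-\gamma_1$, and

$$g=K(b_1,w_-)-\nu w_-=(1-b_1)(b_2\theta-S)/2>0.$$

Let $\bar w$ be the unique negative root of the convex quadratic $\Pi(w)=K(b_2,w)-\nu w-g$. Let $w=w_-$ near $-\infty$ and $w=\bar w$ near $+\infty$.

If $w=0$ on $[-L,L]$, then (3.5) is at most $g+\varepsilon$. If $w=-M$ there with $M$ large, then (3.5) is at least $g-\varepsilon$. In both cases $f(Z_0)$ is of order $e^{\nu\bar wT}$, and $f(\log x)$ is comparable to $x^{w_-}\mathbf 1_{x\le1}+x^{\bar w}\mathbf 1_{x>1}$. This function differs from $x^{w_-}$ by at most one. With $A_-=g+\nu\bar w$, we obtain

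$$T^{-1}\log\big(1+\mathbb EX_T^{1-\gamma_1}\big)\to\max(A_-,0).\tag{3.7}$$

*Comparison.* With $g$ as in the last step, set

$$w^*=(A_+-g)/\nu=(\gamma_1-\gamma_2)S/\theta-(\gamma_1-1)<w_+.$$

Then $A_--A_+=\nu(\bar w-w^*)$, and

$$\Pi(w^*)=K(b_2,w^*)-A_+=\tfrac12sb_2^2\,(w^*-w_+)(w^*+\gamma_2S/s).$$

By (3.4), the last factor has the sign of $S-S^*$. If $S<S^*$, then $w^*<0$ and $\Pi(w^*)>0$, so $w^*<\bar w$ and $A_->A_+$. If $S>S^*$, then $\Pi(w^*)<0$, so $w^*>\bar w$ and $A_-<A_+$. The theorem follows from (3.6) and (3.7). ∎

The same boundary applies at a fixed horizon as the number of assets grows. Suppose there are $n$ observations with a fixed time step $\delta t$.

**Corollary 3.4.** *Let $\Sigma$ be known and $\hat\beta_n\sim N(\beta,\Sigma/(n\delta t))$. Use $\hat\eta=\Sigma^{-1}\hat\beta_n$ and $\theta=\hat\beta_n'\hat\eta$. Fix $T$, $x_0>0$, and the utility (3.1), and suppose that*

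$$\Theta_p\to\infty,\qquad p/(n\,\delta t\,\Theta_p)\to\kappa\in(0,\infty).$$

*Then $J\to-\infty$ in probability if $\kappa>1/(2\gamma_1-1)$, and $J\to+\infty$ in probability if $\kappa<1/(2\gamma_1-1)$.*

*Proof.* Here $\theta=s$. Normal and chi-square concentration give $a/\Theta_p\to1$ and $s/\Theta_p\to1+\kappa$ in probability. By Brownian scaling, $J$ is the value for the parameters $(a/s,1,1)$ at horizon $sT$. For these parameters $S^*=1-1/\gamma_1$, and the score tends to $(1-\kappa)/(1+\kappa)$. Apply Theorem 3.3 and monotonicity in $a$. ∎

For every power utility, the critical value is $\kappa=1$. Hence, for $1/(2\gamma_1-1)<\kappa<1$, every power investor has a certainty equivalent tending to infinity, while that of the mixed investor tends to zero. For the mixture simulated in [15], $\gamma_1=1.2$ and this range is $5/7<\kappa<1$.

### 3.3. The LPO input

Let $\hat\beta_n$ and $\hat\Sigma_n$ be the sample estimates. The LPO portfolio of [15] uses

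$$\tilde\eta\in\arg\min_{w\in\mathbb R^p}\big\{|w|_1:\ |\hat\Sigma_nw-\hat\beta_n|_\infty\le\lambda_n\big\},\qquad\tilde\Theta=\hat\beta_n'\tilde\eta.\tag{3.8}$$

One might expect the shrinkage in (3.8) to keep $\tilde\Theta$ below the score $S$ of $\tilde\eta$. This fails already for two assets.

**Proposition 3.5.** *Let $\Sigma$ be a positive multiple of $\begin{pmatrix}1&3/2\\3/2&4\end{pmatrix}$, let $\eta=(1,2)'$, and let $\lambda_n=\lambda/\sqrt n$. Then*

$$\lim_{\lambda\to\infty}\liminf_{n\to\infty}\mathbb P(\tilde\Theta>S)=1.$$

*Proof.* With probability tending to one, the feasible set $\{\hat\Sigma_n^{-1}(\hat\beta_n-\lambda_nz):|z|_\infty\le1\}$ lies in the positive quadrant, where the objective is linear. Since $\Sigma^{-1}(1,1)'$ is a positive multiple of $(5,-1)'$, the minimum is attained at $z=(1,-1)'$ with probability tending to one. As $\eta'z=-1$,

$$\tilde\Theta=\hat\beta_n'\hat\Sigma_n^{-1}\hat\beta_n+\lambda_n(1+o_{\mathbb P}(1)).$$

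The first term equals $\Theta_p+O_{\mathbb P}(n^{-1/2})$ and does not depend on $\lambda$. Finally, $S\le\Theta_p$ by (1.1). ∎

## 4. Resolution: Calibration to the score

### 4.1. The out-of-sample value

We return to an arbitrary $U\in\mathcal U$. For $k\in\mathbb R$, let $u_k$ satisfy $du_k(y)=e^{-ky}dH_0(y)$. As a function of wealth, $u_k$ has derivative $(U')^k$. For $x=H(\tau,y)$, put

$$V_k(\tau,x)=\mathbb E\,u_k(y+k\tau+\sqrt\tau N),\qquad q_k(\tau,y)=h(\tau,y)\,e^{-ky-k^2\tau/2}.$$

With suitable additive constants, $V_0=x$ and $V_1=V$.

As a function of $(\tau,y)$, the expectation above has $y$-derivative $q_k$ and $\tau$-derivative $kq_k+\frac12\partial_yq_k$. Changing variables to $(\tau,x)$ and using $H_\tau=\frac12h_y$, we obtain

$$R\,\partial_xV_k=q_k,\qquad R^2\partial_{xx}V_k=-kq_k,\qquad\partial_\tau V_k=\tfrac k2q_k.\tag{4.1}$$

In particular, $V$ is strictly increasing in $\tau$. Itô's formula gives

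$$dV_k(\tau_t,X_t)=q_k(\tau_t,Y_t)\Big[\Big(a-\frac{k(\theta+s)}2\Big)dt+\sqrt s\,dB_t\Big].\tag{4.2}$$

Thus $V_k(\tau_t,X_t)$ is a local martingale on $[0,T)$ under the equivalent measure $\mathbb P_k$ that changes the drift $a$ to $k(\theta+s)/2$. The densities between any two of the measures $\mathbb P$ and $\mathbb P_k$ are lognormal, so they have moments of all orders.

**Lemma 4.1.** *For every $j\in\mathbb R$ and $r\ge1$,*

$$\mathbb E\sup_{t<T}|V_j(\tau_t,X_t)|^r\le C,\qquad\mathbb E\int_0^Tq_j(\tau_t,Y_t)^2\,dt\le C.$$

*The bounds are uniform for $(a,s,\theta)$ in compact subsets of $\mathbb R\times(0,\infty)^2$.*

*Proof.* Let $l=4r$ and $k=l(|j|+m+1)$. By (2.1), the functions

$$g_+(y)=\int_y^\infty e^{-kz}\,dH_0(z),\qquad g_-(y)=\int_{-\infty}^ye^{kz}\,dH_0(z)$$

are finite, and $\omega(z)=e^{-(m+1)|z|}$ is $dH_0$-integrable. By Hölder's inequality,

$$|u_j(y)-u_j(0)|^l\le\Big(\int\omega\,dH_0\Big)^{l-1}\Big|\int_0^ye^{-ljz}\omega^{1-l}\,dH_0\Big|\le C\big(g_+(y)+g_-(y)\big).$$

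Set $G_\pm(\tau,y)=\mathbb E\,g_\pm(y\pm k\tau+\sqrt\tau N)$. A Gaussian shift and the Cauchy–Schwarz inequality give

$$\mathbb E\sqrt{g_\pm(y+j\tau+\sqrt\tau N)}\le e^{(j\mp k)^2\tau/2}\sqrt{G_\pm(\tau,y)}.$$

Jensen's inequality with exponent $l/2$ now yields, for $\tau\le\theta T$,

$$|V_j|^l\le C(1+G_++G_-).\tag{4.3}$$

Up to additive constants, $G_+=-V_k$ and $G_-=V_{-k}$. Hence $G_\pm(\tau_t,Y_t)$ is a nonnegative local martingale under $\mathbb P_{\pm k}$, and

$$\mathbb P_{\pm k}\Big(\sup_{t<T}G_\pm>z\Big)\le G_\pm(\theta T,Y_0)/z.$$

It follows that $\sup G_\pm^{1/2}$ has bounded expectation under $\mathbb P_{\pm k}$. By the Cauchy–Schwarz inequality, $\sup G_\pm^{1/4}$ has bounded expectation under $\mathbb P$. Together with (4.3), this proves the first bound.

The same argument proves the first bound under $\mathbb P_j$, where $V_j$ is a local martingale. The Burkholder–Davis–Gundy inequality then bounds the second moment of $\int_0^Tq_j^2\,dt$ under $\mathbb P_j$. One more application of the Cauchy–Schwarz inequality gives the second bound. All constants are locally bounded in the parameters. ∎

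Taking $j=0$ gives $\mathbb E\int_0^TR^2\,dt<\infty$. The portfolio is therefore square integrable, and $X_T$ exists in the closure of $\mathbb D$.

**Theorem 4.2.** *For every $U\in\mathcal U$ and $x_0\in\mathbb D$, the value $J$ is finite and*

$$J=V(\theta T,x_0)+\frac{S-\theta}{2}\,\mathbb E\int_0^Tq_1(\tau_t,Y_t)\,dt.\tag{4.4}$$

*Consequently, $J-V(\theta T,x_0)$ has the sign of $S-\theta$. If $\theta=S>0$, then*

$$J=V\big([\Theta_p-(\hat\eta-\eta)'\Sigma(\hat\eta-\eta)]\,T,\ x_0\big).$$

*Proof.* We have $V(\tau_t,X_t)\to U(X_T)$ almost surely. If $X_T\in\mathbb D$, this follows from locally uniform convergence. If $\mathbb D=(0,\infty)$ and $X_T=0$, it follows from $U(X_t)\le V(\tau_t,X_t)\le V(\tau_t,\varepsilon)$, which holds eventually for each $\varepsilon>0$.

By Lemma 4.1, the convergence is dominated and the stochastic integral in (4.2) is a martingale. Taking expectations in (4.2) with $k=1$ gives (4.4). The other assertions follow from $q_1>0$ and (1.1). ∎

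With $\theta=S$, the estimation error thus acts on every investor as the same reduction of the Sharpe ratio. The next theorem shows that, for a given $\hat\eta$ with $S>0$, this input uniquely maximizes the ratio that can be guaranteed to all investors.

**Theorem 4.3.** *Fix $T$, $(a,s,\theta)$, and $\vartheta\ge0$. The inequality $J\ge V(\vartheta T,x_0)$ holds for all $U\in\mathcal U$ and all $x_0\in\mathbb D$ if and only if $\vartheta\le\theta\le S$.*

*Proof.* Sufficiency follows from Theorem 4.2. The condition $\theta\le S$ is necessary by Theorem 3.2, because $V\ge U$. It remains to give a counterexample when $\vartheta>\theta$.

Choose $\tau_0>0$ with $\bar\tau:=\theta T+\tau_0<\vartheta T$. For large $L$, put $\epsilon=e^{-L^2/(2\bar\tau)}$, and let $H_0$ be the odd function with

$$H_0'(y)=\varphi_{\tau_0}(y-L)+\varphi_{\tau_0}(y+L)+\epsilon.$$

The relations $U'(H_0(y))=e^{-y}$ and $U(0)=0$ define a utility $U\in\mathcal U$ on $\mathbb R$ with $U(x)\le x$. Take $x_0=0$. The constants below do not depend on $L$.

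Since $H(\tau,0)=0$, equation (4.1) gives

$$V(\vartheta T,0)=\frac12\int_0^{\vartheta T}e^{-\tau/2}h(\tau,0)\,d\tau\ge C^{-1}e^{-L^2/(2\vartheta T)}.\tag{4.5}$$

For $\tau\le\theta T$, we have $h\le C$ and $h(\tau,0)\le C\epsilon$. Also, $|h_y|\le2Lh/\tau_0$ on $[-L,L]$, and $h$ decreases in $|y|$ outside this interval. Hence

$$R(\tau,x)\le C\min(1,\ \epsilon+L|x|).$$

The function $f(x)=\sqrt{\epsilon^2+x^2}$ therefore satisfies $R^2f''\le CL^2\epsilon$. Itô's formula gives $\mathbb E^{\mathbb Q}|X_T|\le CL^2\epsilon$ and $\mathbb E^{\mathbb Q}X_T^2\le C$. For any $\alpha\in(0,1)$, Hölder's inequality now yields

$$J\le\mathbb E|X_T|\le C_\alpha\|X_T\|_{L^{1+\alpha}(\mathbb Q)}\le C_\alpha(L^2\epsilon)^{(1-\alpha)/(1+\alpha)}.$$

For small $\alpha$ and large $L$, this is smaller than the lower bound in (4.5). ∎

### 4.2. Oracle properties

Theorem 4.3 concerns all utilities at once. For one fixed utility and horizon, a small error in $\theta$ has only a second-order effect.

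**Theorem 4.4.** *Fix $U\in\mathcal U$, $T$, and $x_0$. Uniformly for $(S,s,\theta)$ in compact subsets of $(0,\infty)^3$,*

$$|J-V(ST,x_0)|\le C\,|S-\theta|\,\big(|S-\theta|+|s-\theta|\big).\tag{4.6}$$

*In particular, let $D=[(\hat\eta-\eta)'\Sigma(\hat\eta-\eta)]^{1/2}$ and $\Delta=|\theta-\Theta_p|$. If $\Theta_p$ stays in a compact subset of $(0,\infty)$ and $D,\Delta\to0$, then*

$$V(\Theta_pT,x_0)-J=T\,V_\tau(\Theta_pT,x_0)\,D^2+O(D^3+D\Delta+\Delta^2).\tag{4.7}$$

*Proof.* Write $q=q_1$. It satisfies $q_\tau=q_y+\frac12q_{yy}$ and $q_y=q(\ell_y-1)$. By (2.4), the drift of $q(\tau_t,Y_t)$ is

$$\mu_t=\frac q2\big[(S-\theta)(\ell_y-1)+(s-\theta)\ell_{yy}\big].$$

Its local martingale part is a martingale on $[0,t]$ for each $t<T$. Indeed, $|q_y|\le Ce^{C|y|}$ there, and $\sup_{[0,t]}|Y|$ has Gaussian tails by Gronwall's inequality.

From (2.5) and the Cauchy–Schwarz inequality,

$$\tau q\,\big(|\ell_y-1|+|\ell_{yy}|\big)\le Cq\,\langle e^{\zeta^2/4}\rangle^{1/2}\le C\tau^{-1/4}\big(q_{2-m}+q_{2+m}\big)^{1/2}.$$

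For every $j$, Hölder's inequality and Lemma 4.1 give

$$\mathbb E\int_0^T\tau_t^{-1/4}q_j^{1/2}dt\le\Big(\int_0^T\tau_t^{-1/3}dt\Big)^{3/4}\Big(\mathbb E\int_0^Tq_j^2\,dt\Big)^{1/4}\le C.$$

Therefore

$$\Big|\mathbb E\int_0^Tq\,dt-Tq(\theta T,Y_0)\Big|\le\mathbb E\int_0^T(T-t)|\mu_t|\,dt\le C\big(|S-\theta|+|s-\theta|\big).$$

Insert this into (4.4) and use $q(\theta T,Y_0)=2V_\tau(\theta T,x_0)$. Taylor's formula for the smooth function $V(\cdot,x_0)$ gives (4.6). Finally, $S=\Theta_p-D^2$ and $|s-\Theta_p|\le D^2+2D\sqrt{\Theta_p}$, which yield (4.7). ∎

We now apply these results to the estimator (3.8). Let $\varepsilon_\beta$ and $\varepsilon_\Sigma$ be error levels, write $|\cdot|_\infty$ for the entrywise maximum norm, and define

$$\mathcal E_n=\big\{|\hat\beta_n-\beta|_\infty\le\varepsilon_\beta,\ \ |\hat\Sigma_n-\Sigma|_\infty\le\varepsilon_\Sigma,\ \ |\hat\Sigma_n\eta-\hat\beta_n|_\infty\le\lambda_n\big\},$$

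$$d_n=(\lambda_n+\varepsilon_\beta)|\eta|_1+\varepsilon_\Sigma|\eta|_1^2.$$

Suppose, for example, that $\log p\le n$, the diagonal of $\Sigma$ is bounded, and $\Theta_p$ is bounded away from zero. Take $\varepsilon_\beta=\varepsilon_\Sigma=C\sqrt{\log p/n}$ and $\lambda_n=C\sqrt{\Theta_p\log p/n}$ with $C$ large. Then $\mathbb P(\mathcal E_n)\ge1-O(p^{-1})$, by Gaussian concentration for the first two inequalities and by [15, Lemma 4.1] for the third.

The *calibrated LPO portfolio* keeps the fund $\tilde\eta$ and replaces $\tilde\Theta$ by

$$\bar\Theta=2\hat\beta_n'\tilde\eta-\tilde\eta'\hat\Sigma_n\tilde\eta-2\varepsilon_\beta|\tilde\eta|_1-\varepsilon_\Sigma|\tilde\eta|_1^2.$$

If $\bar\Theta\le0$, it holds only the bond.

**Theorem 4.5.** *The following hold on $\mathcal E_n$.*

1. *Fix $U\in\mathcal U$, $T$, and $x_0$. If $\Theta_p$ stays in a compact subset of $(0,\infty)$ and $d_n\to0$, the original LPO portfolio satisfies*
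$$J=V(ST,x_0)+O(d_n^{3/2})=V(\Theta_pT,x_0)-O(d_n).$$
2. *Simultaneously for all $U\in\mathcal U$, $T$, and $x_0$, the calibrated LPO portfolio satisfies*
$$J\ge V\big((\Theta_p-6d_n)^+T,\ x_0\big)\ge U(x_0).$$

*Proof.* On $\mathcal E_n$, the vector $\eta$ is feasible in (3.8), so $|\tilde\eta|_1\le|\eta|_1$. For $v=\tilde\eta-\eta$, we have $|v|_1\le2|\eta|_1$ and $|\Sigma v|_\infty\le2\lambda_n+2\varepsilon_\Sigma|\eta|_1$. Hence

$$D^2=v'\Sigma v\le4\lambda_n|\eta|_1+4\varepsilon_\Sigma|\eta|_1^2,\qquad|\tilde\Theta-\Theta_p|\le\varepsilon_\beta|\eta|_1+|\eta'\Sigma v|\le2d_n.$$

The first assertion follows from Theorem 4.4.

For the second, the definition of $\bar\Theta$ gives $0\le S-\bar\Theta\le4\varepsilon_\beta|\eta|_1+2\varepsilon_\Sigma|\eta|_1^2$. Thus $\Theta_p-6d_n\le\bar\Theta\le S$. If $\bar\Theta>0$, apply Theorem 4.2. Otherwise $J=U(x_0)$ and $(\Theta_p-6d_n)^+=0$. ∎

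Under its assumptions, the first assertion justifies $S/2$, the cross-validation target of [15], for each fixed utility. By Proposition 3.5 and Theorem 3.2, the second assertion is false for the original input $\tilde\Theta$.

## 5. Conclusion and future works

When the fund is estimated, the input of the risk-tolerance equation that gives the best guarantee to all investors is the fund's score, provided the score is positive. Any smaller positive input guarantees the corresponding Merton value. Any larger input is ruinous for some mixture of power utilities. Replacing the in-sample Sharpe estimate by a lower confidence bound for the score therefore protects all investors with the stated confidence.

Our results assume constant coefficients and continuous trading, and they are conditional on the training data. The critical case $S=S^*$ of Theorem 3.3 is not settled here. It would also be useful to know whether a threshold common to all utilities survives under jumps or discrete rebalancing.

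## Appendix A. Extension to robust portfolio optimization

The robust portfolio in [15, Appendix A] divides both the fund and the input of the PDE by $1+\chi$, where $\chi\ge0$ measures ambiguity aversion. Its estimated version is (2.3) with parameters

$$\Big(\frac a{1+\chi},\ \frac s{(1+\chi)^2},\ \frac\theta{1+\chi}\Big).$$

By Theorem 4.3, its expected utility is at least that of the bank account for all $U\in\mathcal U$ and all $x_0$ if and only if

$$\theta<2a\qquad\text{and}\qquad1+\chi\ge\frac{s}{2a-\theta}.$$

In the setting of Corollary 3.4 with $\kappa<1$, the smallest sufficient ambiguity aversion therefore converges in probability to $2\kappa/(1-\kappa)$. If $\kappa>1$, then with probability tending to one no finite ambiguity aversion suffices.

## References

[1] S. Biagini and M. Ç. Pınar, *The robust Merton problem of an ambiguity averse investor*, Math. Financ. Econ., 11 (2017), pp. 1–24.

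[2] J. C. Cox and C.-F. Huang, *Optimal consumption and portfolio policies when asset prices follow a diffusion process*, J. Econom. Theory, 49 (1989), pp. 33–83.

[3] M. S. Dubois and L. A. M. Veraart, *Optimal diversification in the presence of parameter uncertainty for a risk averse investor*, SIAM J. Financial Math., 6 (2015), pp. 201–241.

[4] N. El Karoui, M. Jeanblanc-Picqué, and S. E. Shreve, *Robustness of the Black and Scholes formula*, Math. Finance, 8 (1998), pp. 93–126.

[5] J.-P. Fouque and R. Hu, *Asymptotic optimal strategy for portfolio optimization in a slowly varying stochastic environment*, SIAM J. Control Optim., 55 (2017), pp. 1990–2023.

[6] J.-P. Fouque, R. Sircar, and T. Zariphopoulou, *Portfolio optimization and stochastic volatility asymptotics*, Math. Finance, 27 (2017), pp. 704–745.

[7] A. Gandy and L. A. M. Veraart, *The effect of estimation in high-dimensional portfolios*, Math. Finance, 23 (2013), pp. 531–559.

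[8] P. Guasoni, J. Muhle-Karbe, and H. Xing, *Robust portfolios and weak incentives in long-run investments*, Math. Finance, 27 (2017), pp. 3–37.

[9] S. Källblad and T. Zariphopoulou, *On the Black's equation for the risk tolerance function*, preprint, arXiv:1705.07472, 2017.

[10] I. Karatzas, J. P. Lehoczky, and S. E. Shreve, *Optimal portfolio and consumption decisions for a "small investor" on a finite horizon*, SIAM J. Control Optim., 25 (1987), pp. 1557–1586.

[11] K. Larsen and G. Žitković, *Stability of utility-maximization in incomplete markets*, Stochastic Process. Appl., 117 (2007), pp. 1642–1662.

[12] R. C. Merton, *Optimum consumption and portfolio rules in a continuous-time model*, J. Econom. Theory, 3 (1971), pp. 373–413.

[13] O. Mostovyi and M. Sîrbu, *Sensitivity analysis of the utility maximisation problem with respect to model perturbations*, Finance Stoch., 23 (2019), pp. 595–640.

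[14] M. Musiela and T. Zariphopoulou, *Portfolio choice under space-time monotone performance criteria*, SIAM J. Financial Math., 1 (2010), pp. 326–365.

[15] C. S. Pun and H. Y. Wong, *Resolution of degeneracy in Merton's portfolio problem*, SIAM J. Financial Math., 7 (2016), pp. 786–811.

[16] A. Schied, *Optimal investments for robust utility functionals in complete market models*, Math. Oper. Res., 30 (2005), pp. 750–764.
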